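# Limits of Isomorphism-Based Winner Determination Algorithms for Arc Kayles and Node Kayles on Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

The fastest known winner determination algorithm for Arc Kayles on trees computes one Sprague–Grundy value for each isomorphism class of connected positions. Hanaka, Kiya, Ono, and Yoshiwatari bounded its running time by $O(1.4143^n)$. The current best bounds are $O(1.3831^n)$ and $O^*(2.2361^{\tau})$, where $n$ is the order and $\tau$ is the vertex cover number.

In this paper, we determine how far these bounds can be improved. For both Arc Kayles and Node Kayles, the maximum number of classes is $\Theta(11^{n/8})$. Thus the algorithm runs in time $O(1.3496^n)$, and $11^{1/8}$ is its exact base. Its base with respect to $\tau$ lies between $2.2145$ and $2.2146$.

We then add reduction rules to the algorithm. Merging twin leaves solves Arc Kayles on trees in time $O^*(2^{\tau})$, but can still leave $\Omega(6^{n/6})$ positions. Finally, we allow all rules that shrink a pendant subtree on at most all but three of the vertices. For Node Kayles, $\Omega(2^{n/3})$ positions remain if the rules preserve the winner in every graph. For Arc Kayles, the same holds if they preserve the winner in every hypergraph.

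***Keywords—*** Arc Kayles, Node Kayles, Exact Exponential-Time Algorithm, Non-isomorphic Subtrees, Vertex Cover.

## 1 Introduction

### 1.1 Background and Motivation

Arc Kayles and Node Kayles are two-player games on graphs due to Schaefer [8]. In Arc Kayles, a move chooses an edge and deletes both of its endpoints. In Node Kayles, a move chooses a vertex and deletes it together with its neighbors. A player with no move loses.

On a tree, the natural algorithm evaluates each component of a position separately and never evaluates two isomorphic components. Hanaka, Kiya, Ono, and Yoshiwatari [7] analyze this algorithm, along with two algorithms for general graphs that also discard isomorphic positions. For the latter two they construct instances on which the analysis is tight. For trees they give only an upper bound. We ask what the true running time on trees is, and how much can be gained by identifying positions that are not isomorphic.

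### 1.2 Related work

#### 1.2.1 Arc Kayles and Node Kayles

Both games are PSPACE-complete, by Schaefer [8] for Node Kayles and by Bonnet [3] for Arc Kayles. Bonnet lists their complexity on trees as an open question.

Bodlaender, Kratsch, and Timmer [2] solve Node Kayles on trees in time $O^*(3^{n/3})$, where $O^*$ hides factors polynomial in $n$. With isomorphism, [7] obtains $O^*(2^{n/2})$ for both games. Hanaka, Kiya, Lampis, Ono, and Yoshiwatari [6] improve the bound for Arc Kayles on trees to $O(1.3831^n)$ and also prove the bound $O^*(2.2361^{\tau})$. To our knowledge, these are the best previous results.

#### 1.2.2 Subtrees and equivalence of games

Czabarka, Székely, and Wagner [5] show that the maximum number of non-isomorphic subtrees of an $n$-vertex tree is $\Theta(5^{n/4})$. Only some subtrees arise in a game, so our constant is different. Section 4 follows their scheme: an induction with finitely many exceptional trees, and a path with small attachments for the lower bound.

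The equivalence of rooted graphs in Section 6 is the usual one from protrusion replacement [1]. Our Lemma 6 adapts Conway's argument for canonical forms of misère games [4, Chapter 12]. The additional work is to realize the distinguishing games by graphs.

### 1.3 Our contribution

We prove the following bounds on the worst-case number of positions that the algorithm evaluates. The running time equals this number up to a polynomial factor.

| Algorithm | Game | Upper bound | Lower bound |
|---|---|---|---|
| Isomorphism only | both | $O(11^{n/8})$ | $\Omega(11^{n/8})$ |
| Isomorphism only | both | $O^*(2.2146^{\tau})$ | $\Omega(2.2145^{\tau})$ |
| Twin leaves merged | Arc Kayles | $O(11^{n/8})$ and $O^*(2^{\tau})$ | $\Omega(6^{n/6})$ |

The upper bounds improve both results of [6] for trees, and the first row cannot be improved by any further analysis. Since $6^{1/6}>1.3480$ and $11^{1/8}<1.3496$, merging twin leaves barely changes the base in $n$.

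We also prove a lower bound of $\Omega(2^{n/3})=\Omega(1.2599^n)$ against arbitrary, possibly infinite, sets of rules that shrink a pendant subtree and leave at least three vertices outside it. For Node Kayles, the rules must be valid in all graphs. For Arc Kayles, we need the stronger assumption that they are valid in all hypergraphs.

Our lower bounds use no complexity assumption. They apply to the algorithms described, and not to every algorithm for the problem.

## 2 Preliminaries

### 2.1 Notations and terminology

We write $|G|$ for the number of vertices of $G$ and $\tau(G)$ for its vertex cover number. In a tree, $\tau$ equals the maximum size of a matching by König's theorem. The symbol $+$ denotes the disjoint union of graphs or the sum of multisets.

In a rooted tree $T$, a *leaf* is a vertex without children, and $T_v$ is the subtree formed by $v$ and its descendants. The *branches* of $T$ are the trees $T_v$ for the children $v$ of the root. We write $[F]$ for the rooted tree whose multiset of branches is $F$. Thus $P_1=[\,]$ is a single vertex, and $P_{k+1}=[P_k]$ is a path rooted at an end. Isomorphisms of rooted trees preserve the root.

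### 2.2 Sprague–Grundy values

An *option* of a graph $G$ is a graph reached in one move. The *value* $g(G)$ is the least nonnegative integer that is not the value of an option. By Sprague–Grundy theory [4], $G$ is losing for the player to move if and only if $g(G)=0$. Moreover, $g(G+H)=g(G)\oplus g(H)$, where $\oplus$ is bitwise exclusive or.

## 3 Basic Algorithm

A *connected position* of a tree $T$ is a component of a graph reachable from $T$ by zero or more moves. For the game under consideration, let $\pi(T)$ be the number of connected positions up to unrooted isomorphism.

The *basic algorithm* evaluates a tree by recursively evaluating the components of all its options. It stores the values in a table indexed by canonical forms of trees, which are computable in polynomial time. It evaluates exactly $\pi(T)$ trees and runs in time $O^*(\pi(T))$.

Now root $T$. *Pruning* at a vertex $u$ deletes $T_u$, and is allowed if $u$ is neither the root nor a leaf. A *pruned subtree* is the result of zero or more prunings. Let $s(T)$ be the number of pruned subtrees up to rooted isomorphism. These subtrees are called AK-rooted and NK-rooted subtrees in [7].

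**Lemma 1.** *In both games, every pruned subtree of a rooted tree $T$ is a connected position, and*
$$s(T)/|T|\le \pi(T)\le \sum_{v} s(T_v).$$

*Proof.* To prune at $u$, take a child $u'$ of $u$. Choose the edge $uu'$ in Arc Kayles, or the vertex $u'$ in Node Kayles. This proves the first claim. The left inequality follows because an unrooted tree has at most $|T|$ rootings.

Let $H$ be a connected position with topmost vertex $v$, and let $u\notin H$ be a child of a vertex of $H$. The move that deleted $u$ did not delete the parent of $u$, so it used a child of $u$. Hence $u$ is not a leaf, and $H$ is a pruned subtree of $T_v$. ∎

The set $\mathrm{Sh}(X)$ of *shapes* of a branch $X$ consists of its pruned subtrees up to isomorphism. If $X\ne P_1$, it also contains a symbol $0$, which means that all of $X$ is deleted. For a multiset $F=\{X_1,\dots,X_k\}$, let $c(F)$ be the number of multisets $\{Z_1,\dots,Z_k\}$ with $Z_i\in \mathrm{Sh}(X_i)$. Then $c(P_1)=1$, $c(X)=s(X)+1$ for $X\neq P_1$, and
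$$s([F])=c(F),\qquad c(F+F')\le c(F)c(F'),\qquad c(F+\{P_1\})=c(F). \tag{1}$$
For two branches, different choices give the same multiset only by exchanging two common shapes. Therefore
$$c(X,X')=c(X)c(X')-\binom{|\mathrm{Sh}(X)\cap \mathrm{Sh}(X')|}{2}. \tag{2}$$

## 4 Running time in terms of the order

Let $\lambda=11^{1/8}=1.34950\ldots$. We would like to prove $c(X)\le\lambda^{|X|}$ by induction, but this fails for six trees, which we call *exceptional*.

| $X$ | order | $\mathrm{Sh}(X)$ | $c(X)$ |
|---|---|---|---|
| $P_2$ | 2 | $0,P_2$ | 2 |
| $P_3$ | 3 | $0,P_1,P_3$ | 3 |
| $P_4$ | 4 | $0,P_1,P_2,P_4$ | 4 |
| $P_5$ | 5 | $0,P_1,P_2,P_3,P_5$ | 5 |
| $S=[P_2,P_3]$ | 6 | $0,P_1,P_2,P_3,P_4,[P_1,P_2],S$ | 7 |
| $Y=[P_3,P_4]$ | 8 | the shapes of $S$, and $P_5,[P_1,P_1],[P_1,P_3],[P_1,P_4],Y$ | 12 |

We first bound combinations of exceptional branches. Call the six sets
$$\emptyset,\quad\{P_2\},\quad\{P_3\},\quad\{P_4\},\quad\{P_2,P_3\},\quad\{P_3,P_4\}$$
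*critical*.

**Lemma 2.** *Let $F$ be a set of distinct exceptional trees that does not contain both $S$ and $Y$, and let $m$ be its total order. Then $c(F)\le\lambda^{m+1}$. If $F$ is not critical, then $c(F)+1\le \lambda^{m+1}$.*

*Proof.* Formula (2) handles pairs. We need five triples as well. By Hall's theorem, a multiset of three available shapes can be realized if and only if each of the three shape sets contains at least one of its members, and the union of any two contains at least two.

Let $X\in\{S,Y\}$, and consider $\{P_2,P_3,X\}$. There are 20 multisets of size three over $\{0,P_1,P_2,P_3\}$. Four avoid $\mathrm{Sh}(P_2)$, one avoids $\mathrm{Sh}(P_3)$, and the other 15 can be realized. Any further shape must come from $X$. Thus
$$c(P_2,P_3,X)=15+6(c(X)-4),$$
which is 33 for $S$ and 63 for $Y$.

Next consider $\{P_3,P_4,X\}$. Of the 35 multisets over $\{0,P_1,\dots,P_4\}$, four avoid $\mathrm{Sh}(P_3)$ and one avoids $\mathrm{Sh}(P_4)$. Thus
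$$c(P_3,P_4,X)=30+11(c(X)-5),$$
which is 52 for $S$ and 107 for $Y$.

Finally, $\{P_2,P_3,P_4\}$ realizes six multisets containing $P_4$. It also realizes the 15 above, except for the two that contain $P_3$ twice. Hence $c(P_2,P_3,P_4)=19$.

The following table covers every $F$ as the union of a row label and a column label. Each entry is an upper bound on $c(F)$, followed by $\lfloor\lambda^{m+1}\rfloor$ in parentheses. Products come from (1). In them, the factor 12 is $c(P_3,P_5)$ and the factor 7 is $c(P_2,P_4)$.

| | $\emptyset$ | $P_5$ | $S$ | $Y$ | $P_5,S$ | $P_5,Y$ |
|---|---|---|---|---|---|---|
| $\emptyset$ | **1** (1) | 5 (6) | 7 (8) | 12 (14) | 29 (36) | 50 (66) |
| $P_2$ | **2** (2) | 9 (11) | 13 (14) | 23 (27) | 2·29 (66) | 2·50 (121) |
| $P_3$ | **3** (3) | 12 (14) | 18 (20) | 33 (36) | 3·29 (89) | 3·50 (163) |
| $P_4$ | **4** (4) | 17 (20) | 22 (27) | 42 (49) | 4·29 (121) | 4·50 (220) |
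| $P_2,P_3$ | **6** (6) | 2·12 (27) | 33 (36) | 63 (66) | 12·13 (163) | 12·23 (297) |
| $P_2,P_4$ | 7 (8) | 2·17 (36) | 2·22 (49) | 2·42 (89) | 7·29 (220) | 7·50 (401) |
| $P_3,P_4$ | **11** (11) | 4·12 (49) | 52 (66) | 107 (121) | 12·22 (297) | 12·42 (541) |
| $P_2,P_3,P_4$ | 19 (20) | 7·12 (89) | 2·52 (121) | 2·107 (220) | 2·12·22 (541) | 19·50 (986) |

Equality holds in the six bold entries, which are the critical sets. In every other entry, the first number is strictly smaller. ∎

**Lemma 3.** *Let $T$ be a rooted tree of order $n$. Then (i) $s(T)\le\lambda^n$, and (ii) $c(T)\le\lambda^n$ unless $T$ is exceptional.*

*Proof.* We use induction on $n$. The case $n=1$ is clear.

A *block* is a single non-exceptional branch, two copies of an exceptional branch, or the pair $\{S,Y\}$. A block $K$ of total order $j$ satisfies $c(K)\le\lambda^j$. For single branches this is the induction hypothesis. For two copies of $P_2,P_3,P_4,P_5,S,Y$, formula (2) gives $3,6,10,15,28,78$, while $\lfloor\lambda^j\rfloor=3,6,11,20,36,121$. Also, $c(S,Y)=63<\lambda^{14}$.

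Remove blocks from the branches of $T$ as long as possible. Let $R$ be the multiset removed, of total order $\rho$, and let $F$ be the rest, of total order $m$. Then $n=m+\rho+1$, $c(R)\le\lambda^\rho$, and Lemma 2 applies to $F$. Thus
$$s(T)\le c(F)c(R)\le\lambda^n,$$
which proves (i).

For (ii), let $T$ be non-exceptional with $n\geq2$, so that $n\ge3$. We must show $s(T)+1\le\lambda^n$. If the root has a leaf child, deleting that child does not change $s(T)$. By (i), we get $s(T)\le\lfloor\lambda^{n-1}\rfloor\le\lambda^n-1$. If $F$ is not critical, then $s(T)+1\le(c(F)+1)\lambda^\rho\le\lambda^n$.

We may therefore assume that no branch is $P_1$ and that $F$ is critical. Then $R\neq\emptyset$, since $[F]$ is exceptional or $P_1$.

*Case 1: $F$ has at most one member.* Here $\lambda^{m+1}-c(F)>0.31$. If $\rho\ge4$, then $\lambda^n-s(T)>0.31\lambda^4>1$. If $\rho\le3$, then $R$ is the single branch $[P_1,P_1]$, and $c(R)=2$. For the four choices of $F$, we get $s(T)+1\le3,5,7,9$, while $\lfloor\lambda^n\rfloor=3,6,8,11$.

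*Case 2: $F$ is $\{P_2,P_3\}$ or $\{P_3,P_4\}$.* Take a branch $X$ in $R$.

Suppose first that the root of $X$ has at least two leaf children. Then $X$ is a block by itself. Deleting two of these leaves and applying (i) gives
$$c(X)\le\lfloor\lambda^{|X|-2}\rfloor+1\le0.9\lambda^{|X|}.$$
The last inequality is immediate for $|X|=3$, and follows from $\lambda^{-2}+\lambda^{-4}<0.9$ otherwise. Hence $s(T)\le0.9\lambda^n\le\lambda^n-1$, because $n\ge9$.

Otherwise, pruning at all non-leaf children of the root of $X$ gives a shape $Z\in\{P_1,P_2\}$. Each of $F$ and $R$ can be pruned to nothing, and each can be pruned to a single copy of $Z$. So the product $c(F)c(R)$ counts $[Z]$ at least twice, and $s(T)+1\le c(F)c(R)\le\lambda^n$. ∎

**Theorem 1.** *In both games, every tree $T$ of order $n$ satisfies $\pi(T)<4\cdot11^{n/8}$. Hence the winner can be determined in time $O^*(11^{n/8})=O(1.3496^n)$.*

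*Proof.* The $i$-th vertex $v$ in postorder has $|T_v|\le i$. By Lemmas 1 and 3, $\pi(T)\le\sum_{i=1}^n\lambda^i<4\lambda^n$. ∎

The next construction shows that this count is tight up to a constant factor.

**Theorem 2.** *For every $n\ge10$, there is a tree $T$ of order $n$ with $\pi(T)\ge\frac12\cdot 11^{\lfloor (n-10)/8\rfloor}$ in both games.*

*Proof.* Let $k=\lfloor(n-10)/8\rfloor$. Take a path $v_1,v_2,\ldots$ on $n-7k\ge k+10$ vertices, rooted at $v_1$. Attach the branches $P_3$ and $P_4$ to each of $v_6,\dots,v_{k+5}$.

By pruning within these branches, we can independently choose one of $c(P_3,P_4)=11$ multisets of shapes at each of the $k$ vertices. In every resulting tree, the original path is the unique longest path. Indeed, an attachment has at most four vertices, while the path continues for at least five vertices on both sides of it.

An isomorphism between two resulting trees therefore fixes or reverses the path. Hence at most two of the $11^k$ choices belong to the same class. ∎

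## 5 Running time in terms of the vertex cover number

Call a rooted tree *free* if some maximum matching misses its root, and *bound* otherwise. In particular, $P_1$ is free. For $T=[F]$, the standard recursion for maximum matchings is as follows.

- If all branches are bound, then $T$ is free and $\tau(T)=\sum_{X\in F}\tau(X)$.
- Otherwise, $T$ is bound and $\tau(T)=1+\sum_{X\in F}\tau(X)$.

Define the *weight* $w(T)$ as $s(T)$ if $T$ is free, and as $s(T)+1$ if $T$ is bound. The root of a free tree has no leaf child, so $P_1$ is one of its shapes. It follows that every $X\ne P_1$ has $w(X)\geq2$ and has at most $w(X)-1$ shapes other than $0$ and $P_1$.

Let $w_1,\dots,w_k$ be the weights of the branches of $T$ other than $P_1$. Put
$$p=\prod_i w_i,\qquad q=1+\sum_i \frac1{w_i}.$$
If $T$ is free, then $s(T)\le p$ by (1). In general, let $J$ index those of the $k$ branches that take the shape $0$ or $P_1$. Within $J$, only the number of copies of $P_1$ matters. Therefore
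$$s(T)\le\sum_{J\subseteq\{1,\dots,k\}}(|J|+1)\prod_{i\notin J}(w_i-1)=pq. \tag{3}$$

The factor $q$ is unbounded, so we strengthen the induction hypothesis to pay for it. Set
$$\beta=2.2146,\qquad \eta=2\ln(\beta/2)=0.20384\ldots,\qquad \Phi(x)=\ln x+\eta/x.$$
The function $\Phi$ is increasing for $x\geq1$, and $\Phi(2)=\ln\beta$.

**Lemma 4.** *Every rooted tree $T\ne P_1$ satisfies $\Phi(w(T))\le\tau(T)\ln\beta$.*

*Proof.* We use induction on $|T|$. If $T$ is free, then $k\geq1$ and
$$\Phi(w(T))\le\Phi(p)\le\sum_i\Phi(w_i)\le\tau(T)\ln\beta.$$

If $T$ is bound, then by (3) it suffices to prove $\Phi(pq+1)\le\ln\beta+\sum_i\Phi(w_i)$. This is equivalent to
$$\varepsilon(pq)\le h(q), \tag{4}$$
where
$$\varepsilon(x)=\ln\Big(1+\frac1x\Big)+\frac{\eta}{x+1},\qquad h(q)=\ln\beta+\eta(q-1)-\ln q.$$
We prove (4) for all integers $w_i\ge2$. Note that $\varepsilon$ is decreasing, and that $pq$ is increasing in each $w_i$. The function $h$ decreases until $q=1/\eta>4.9$, where it attains its minimum
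$$\ln\beta+1-\eta+\ln\eta>0.0008.$$

*Case 1: $k\le8$ and all $w_i$ equal 2.* With $y=2^k(1+k/2)+1$, inequality (4) says that $ye^{\eta/y}\le\beta^{k+1}$. For $k=0$ this is an equality. For $k\ge1$, we have $ye^{\eta/y}\le y+\eta+\eta^2/y<y+0.22$, and the following table proves the claim.

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $y$ | 4 | 9 | 21 | 49 | 113 | 257 | 577 | 1281 |
| $\beta^{k+1}$, rounded down | 4.9 | 10.8 | 24.0 | 53.2 | 117.9 | 261.2 | 578.5 | 1281.3 |

*Case 2: $k\le7$.* Replacing every $w_i$ by 2 does not increase $pq$, and raises $q$ to $1+k/2<1/\eta$. This can only increase the left side of (4) and decrease the right side. Hence Case 1 applies.

*Case 3: all remaining cases.* Here $pq$ is at least its value for seven weights 2 and one weight 3, which is 1856. Thus $\varepsilon(pq)\le(1+\eta)/1856<0.0008<h(q)$. ∎

Lemma 4 gives $s(T_v)\le\beta^{\tau(T)}$ for every $v$. With Lemma 1, we obtain the following.

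**Theorem 3.** *In both games, every tree $T$ of order $n$ and vertex cover number $\tau$ satisfies $\pi(T)\le n\cdot2.2146^{\tau}$.*

The last column of the table suggests a nearly matching instance.

**Theorem 4.** *For every positive multiple $\tau$ of 9, there is a tree $T$ with vertex cover number $\tau$ and order $O(\tau^2)$ such that $\pi(T)=\Omega(2.2145^\tau)$ in both games.*

*Proof.* Let $\tau=9t$. Let $D_i$ be the rooted tree whose root has a single child, which in turn has $i$ leaf children. Its shapes are $0$, $P_1$, and $D_i$. Let the branches of $B_j$ be $D_1,\dots,D_8$ and $9j$ copies of $P_1$. Define $T=[B_1,\dots,B_t]$.

The $9t$ parents of leaves form a vertex cover, and each can be matched to one of its leaves. Hence $\tau(T)=9t$.

The count in (3) is exact for $B_j$, so $s(B_j)=2^8\cdot5=1280$. In a pruned subtree of $B_j$, the root has between $9j$ and $9j+8$ leaf children, which determines $j$. Thus different $B_j$ have no common shape except $0$, and $s(T)=1281^t$. The theorem follows from Lemma 1, since $|T|=O(t^2)$ and $2.2145^9<1281$. ∎

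## 6 Algorithms with reduction rules

To overcome Theorems 2 and 4, an algorithm needs something beyond isomorphism. In this section, we let it simplify each component before looking it up in the table.

### 6.1 Merging twin leaves

Suppose that two vertices of degree one have the same neighbor. In Arc Kayles, their edges have the same effect up to isolated vertices. Deleting one of the two vertices therefore preserves the value. We call this well-known operation *merging twin leaves*.

**Theorem 5.** *With twin leaves merged, the basic algorithm solves Arc Kayles on trees in time $O^*(2^\tau)$. On some trees of order $n$, it evaluates $\Omega(6^{n/6})$ positions.*

*Proof.* Let $\tilde s(T)$ count the non-isomorphic pruned subtrees after only one leaf is kept from each set of sibling leaves. Define $\tilde w$ from $\tilde s$ as in Section 5. Let $\tilde p=\prod_i\tilde w_i$, taken over the branches other than $P_1$.

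We show $\tilde w(T)\le2^{\tau(T)}$ by induction. If $T$ is free, then $\tilde w(T)\le\tilde p\le2^{\tau(T)}$. Suppose that $T$ is bound. The factor $|J|+1$ in (3) can now be replaced by 2 for $J\neq\emptyset$, because only the presence of a leaf matters. Hence
$$\tilde s(T)\le2\tilde p-\prod_i(\tilde w_i-1)\le2\tilde p-1,$$
and $\tilde w(T)\le2\tilde p\le2^{\tau(T)}$. As in Lemma 1, the algorithm evaluates at most $\sum_v\tilde s(T_v)\le n2^\tau$ trees.

For the lower bound, use the construction of Theorem 2 with the branches $P_2,P_3$ in place of $P_3,P_4$. Each unit now has six vertices and offers six choices. None of the resulting trees has twin leaves. ∎

### 6.2 Arbitrary rules for pendant subtrees

A *rooted graph* is a possibly disconnected graph with a distinguished vertex $r$. Its *root component* is the component containing $r$. We write $A\circ C$ for the graph obtained from rooted graphs $A$ and $C$ by identifying their roots.

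**Definition 1.** A *reduction rule* is a pair $(A,B)$, where $A$ is a rooted tree and $B$ is a rooted graph whose root component has fewer vertices than $A$. The rule *applies* to a tree $A\circ C$ that has at least three vertices outside $A$, and replaces it by $B\circ C$.

The rule is *safe for Node Kayles* if $A\circ C$ and $B\circ C$ have the same winner for every rooted graph $C$. It is *hypergraph-safe for Arc Kayles* if they have the same winner for every rooted hypergraph $C$. In a hypergraph, a move chooses a hyperedge and deletes all hyperedges meeting it.

The other components of $B$ are unrestricted, so a rule may correct the value by any constant. Merging twin leaves is an example of a hypergraph-safe rule.

We work with Node Kayles until the proof of Theorem 6. Write $A\equiv B$ if $A\circ C$ and $B\circ C$ have the same winner for every rooted graph $C$. An *inner option* of a rooted graph is an option that still contains the root. We first build graphs with prescribed values.

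**Lemma 5.** *(a) For every power of two $M$, there is a graph $Q_M$ whose options have exactly the values $0,\dots,M-1$.*

*(b) For all integers $x,y\ge0$, there is a rooted graph $C$ with $g(C)=x$ and $g(C-r)=y$.*

*Proof.* Let $Q_1=K_1$. For $M\ge2$ and $0\le z<M$, form a graph $X$ as follows. For each $2^i<M$, take three disjoint copies of $Q_{2^i}$ if bit $i$ of $z$ is 1, and two otherwise. Then $g(X)=z$. The moves in $Q_{2^i}$ change the value, under $\oplus$, by exactly the numbers in $[2^i,2^{i+1})$. Hence the option values of $X$ are $\{0,\dots,M-1\}\setminus\{z\}$.

Let $C$ be the complete join of $X$ and $X+K_1$, rooted at the vertex of $K_1$. Moves in the first copy of $X$ give all values below $M$ except $z$. Choosing $r$ gives $z$. Moves in the second copy give values below $M$. Thus $C$ can serve as $Q_M$, which proves (a).

The graph $C-r$ has the same options as $X$, so $g(C)\oplus g(C-r)=M+z$. This realizes every difference that is at least 2. The graphs $K_2$ and $K_1$ realize the differences 0 and 1. Adding a disjoint graph of a suitable value proves (b). ∎

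**Lemma 6.** *Suppose that $A\equiv B$.*

*(a) The root is isolated in $A$ if and only if it is isolated in $B$.*

*(b) For every inner option $A'$ of $A$, either $A'\equiv B'$ for some inner option $B'$ of $B$, or $A''\equiv B$ for some inner option $A''$ of $A'$.*

*Proof.* (a) Suppose that $r$ is isolated in $B$ and has a neighbor $v$ in $A$. By Lemma 5, choose $C$ with $g(C)=g(B-r)$ and $g(C-r)=g(A-N[v])$. Then $B\circ C$ is losing, whereas $v$ is a winning move in $A\circ C$. This is a contradiction.

(b) Suppose that neither alternative holds. We construct $C$ such that both $A'\circ C$ and $B\circ C$ are losing. Then $A\circ C$ is winning, contrary to $A\equiv B$.

Let $Z$ be either of $A'$ and $B$, and let $\bar Z$ be the other. For each vertex $v$ of $Z-r$, we first find a rooted graph $C_v$ such that
$$(Z\circ C_v)-N[v]\ \text{ is losing}\quad\text{and}\quad \bar Z\circ C_v\ \text{ is winning}. \tag{5}$$

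If $v$ is not adjacent to $r$, then $Z-N[v]\not\equiv\bar Z$ by assumption. Take a rooted graph $C_0$ that distinguishes them. Adding a disjoint copy of $(Z-N[v])\circ C_0$ to $C_0$ gives $C_v$.

If $v$ is adjacent to $r$, let $C_v-r$ consist of a copy of $Z-N[v]$ and two copies of $\bar Z-N[r]$. Join $r$ to all vertices except those of the last copy. Choosing $v$ in $Z\circ C_v$ leaves two copies of the same graph, and so does choosing $r$ in $\bar Z\circ C_v$. This proves (5). In particular, both $A'\circ C_v$ and $B\circ C_v$ are winning for every $v$.

Now identify the roots of all the graphs $C_v$, for both choices of $Z$, and let $H$ be the set of their non-root vertices. Choose a power of two $M>|A'|+|B|+|H|$. We obtain $C$ by adding the following.

- A clique of *selectors* $\sigma_v$, one for each $C_v$. The selector $\sigma_v$ is joined to all vertices of $H$ outside $C_v$.
- A copy $Q$ of $Q_M$, completely joined to the selectors.
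- A copy $Q'$ of $Q_M$, completely joined to the selectors, to $H$, and to $r$.

We check that every first move in $Z\circ C$ loses. Recall that the value of a graph is at most its order.

1. A vertex $v$ of $Z-r$ is answered by $\sigma_v$. This leaves the losing position in (5).
2. A selector $\sigma_v$ leaves $Z\circ C_v$, which is winning for the opponent.
3. A vertex of $H\cup\{r\}$ deletes $Q'$ and leaves $Q$ intact. Any reply in $Q$ deletes the remaining selectors. It leaves an option of $Q$ and a fixed graph on fewer than $M$ vertices, so some reply makes the total value zero.
4. A vertex of $Q$ is answered in $Q'$, and a vertex of $Q'$ is answered in $Q$. The two moves leave the disjoint union of $Z-r$, an option of $Q$, and an option of $Q'$. Again, some reply makes the total value zero. ∎

We apply Lemma 6 to a family of combs. For words $W$ over $\{a,b\}$, define
$$T(\epsilon)=P_1,\qquad T(aW)=[T(W)],\qquad T(bW)=[P_2,T(W)],$$
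where $\epsilon$ is the empty word. Thus $T(W)$ is a path $v_1,\dots,v_{|W|+1}$, rooted at $v_1$, with a branch $P_2$ at $v_i$ whenever $W_i=b$. The rooted tree determines $W$.

If the root component of $A$ is $T(W)$, the *code* of $A$ is $W$ with its last letter removed. For $W=\epsilon$, the code is a symbol $\bot$, which we regard as the prefix of length $-1$ of every word.

An inner move either leaves the root component unchanged or prunes it once, and every pruning is available. Hence an inner move either preserves the code $u$ or makes one of the following transitions $u\to u'$, where $1\le i\le|u|$.

- If $u_i=b$, pruning the branch $P_2$ at $v_i$ changes $u_i$ to $a$.
- If $u_i=b$, pruning at $v_{i+1}$ gives $u_1\cdots u_{i-1}a$.
- If $u_i=a$, pruning at $v_{i+1}$ gives the prefix of $u$ of length $i-2$.

No transition increases the length, and each decreases the length plus the number of $b$'s. Only the third kind produces a prefix. Therefore
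$$u\text{ has a transition to its proper prefix of length }j\iff u_{j+2}\text{ exists and equals }a. \tag{6}$$

**Lemma 7.** *If the root components of $A$ and $B$ are combs and $A\equiv B$, then $A$ and $B$ have the same code.*

*Proof.* Take a counterexample minimizing $|A|+|B|$, with codes $u\ne z$. By Lemma 6(a), neither code is $\bot$. By Lemma 6(b) and minimality, every transition $u\to u'$ satisfies
$$u'=z,\qquad z\to u',\qquad\text{or}\qquad u'\to z. \tag{7}$$
The same holds with $u$ and $z$ exchanged. Let $k\geq0$ be the length of their longest common prefix.

Suppose that one of the codes, say $u$, has $u_{k+1}=a$. Then $u\to u'$, where $u'$ is the common prefix of length $k-1$. Since $u'$ is shorter than $z$, (7) forces $z\to u'$. By (6), $z_{k+1}=a$, contrary to the choice of $k$.

Otherwise, we may assume that $|z|=k$ and $u_{k+1}=b$. Then $u\to za$. Since $za$ is longer than $z$, (7) forces $za\to z$. This contradicts (6), because $za$ has no letter at position $k+2$. ∎

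Call $T(W)$ *plain* if $W$ is empty or ends in $a$.

**Lemma 8.** *If the root component of $A$ is a plain comb on $m$ vertices and $A\equiv B$, then the root component of $B$ has at least $m$ vertices.*

*Proof.* We use induction on $m$. The case $m=1$ is trivial, and $m=2$ follows from Lemma 6(a).

Let $m\ge3$. Then $A$ has an inner option $A'$ whose root component is a plain comb on $m-2$ vertices: change a $b$ to $a$, or shorten the path by two if there is no $b$. This move changes the code, and no further move can restore it. By Lemma 7, no inner option of $A'$ is equivalent to $A$. Hence Lemma 6(b) gives an inner option $B'$ of $B$ with $A'\equiv B'$.

Suppose that the move from $B$ to $B'$ lies outside the root component $B_0$. Write $B=B_0+G$ and $B'=B_0+G'$. Then
$$A+G'\equiv B_0+G+G'\equiv A'+G,$$
contrary to Lemma 7. So the move lies in $B_0$, and it deletes at least two vertices of $B_0$. The induction hypothesis for $A'$ and $B'$ gives $|B_0|\ge(m-2)+2=m$. ∎

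**Theorem 6.** *Equip the basic algorithm with any set of reduction rules as in Definition 1. Assume that the rules are safe in the case of Node Kayles, and hypergraph-safe in the case of Arc Kayles. For every $n\ge6$, there is a tree of order $n$ on which the algorithm evaluates at least $2^{\lfloor n/3\rfloor-3}$ positions.*

*Proof.* Consider Node Kayles first, and let $k=\lfloor n/3\rfloor-2$. Take a path $v_1,v_2,\ldots$ on $n-2k\ge k+6$ vertices, and attach a branch $P_2$ to each of $v_4,\dots,v_{k+3}$. Deleting subsets of these branches gives $2^k$ trees. As in Theorem 2, the original path is the unique longest path in each of them, so they form at least $2^{k-1}$ isomorphism classes.

Write one of these trees as $A\circ C$, with at least three vertices outside $A$. If the root of $A$ lies in an attached $P_2$, then $A$ is $P_1$ or $P_2$. If it lies on the path, then $A$ consists of the root, possibly its attached $P_2$, and at most one of the two sides of the tree. In every case, $A$ is a plain comb.

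By Lemma 8, no safe rule applies to any of the $2^k$ trees. Each of them is reached from the input by deleting one $P_2$ at a time, so the algorithm evaluates all their classes.

For Arc Kayles, let $L(A)$ be the line graph of $A$ with a new pendant edge at the root, rooted at that edge. Every rooted graph $C$ is the intersection graph of a hypergraph: represent each vertex by the set consisting of itself and its incident edges. Attach this hypergraph to $A$ at the point given by the root of $C$. Arc Kayles on the result is Node Kayles on $L(A)\circ C$. Hence a hypergraph-safe rule $(A,B)$ satisfies $L(A)\equiv L(B)$.

The inner options of $L(A)$ are the graphs $L(A')$, where $A'$ is an inner option of $A$ in Arc Kayles. Also, the root is isolated in $L(A)$ exactly when it is isolated in $A$. Thus Lemma 6 holds for Arc Kayles with the relation $L(A)\equiv L(B)$. Apart from Lemma 6, the proofs of Lemmas 7 and 8 use three facts:

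- the inner moves in a comb act on its root component as the prunings;
- an inner move in the root component deletes at least two of its vertices;
- adding the same disjoint graph to both sides preserves equivalence.

All three hold for Arc Kayles, so the same argument applies. ∎

**Remark 1.** By Lemma 7, the tree $T(b^ka)$ of order $3k+2$ has $2^k$ pairwise inequivalent pruned subtrees. Thus the count of NK-rooted subtrees in [7] stays $\Omega(2^{n/3})$ even if isomorphism is replaced by $\equiv$, the coarsest relation that preserves the winner in all graphs.

**Remark 2.** Theorem 6 does not cover rules that are valid only in forests. For Arc Kayles, it also does not cover rules that are valid in all graphs but fail in some hypergraph. We do not know whether the bound extends to such rules.
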